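\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf How Many Oracles Does a Sparse Swarm Need?\\
A Gaussian Threshold for the Noisy Majority Cascade\\ at Large Fixed Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the noisy majority cascade, $k$ oracles hold the truth, $f$ seeds hold a falsehood, and in each synchronous
round every other agent follows its neighbours' majority with probability $p\in(0,1)$ and guesses otherwise.
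We find the price of correctness on a random $d$-regular graph with $N$ agents, uniformly placed pins and a
balanced start. The degree is fixed, and large in terms of $p$ and of $\rho=\lim f/N<1/2$. We prove that the
swarm reaches a near-consensus within $(1+10^{-6})\log_dN$ rounds, and that this consensus is the truth with
probability $\Phi\big((k-f)/(\sigma\sqrt N)\big)+o(1)$ for a constant $\sigma>0$. Confidence $1-\varepsilon$
therefore costs $f+(\sigma\Phi^{-1}(1-\varepsilon)+o(1))\sqrt N$ oracles. As $d$ grows, $\sigma$ tends to its
complete-graph value $\sqrt{1-2\rho}$. Without any pins, the same theorem shows that the swarm breaks symmetry in
logarithmic time from an exactly unbiased start. The proof shows that the undecided swarm amplifies all small
perturbations at one common rate, without computing that rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that copy one another amplify whatever bias they start with, true or false. Itkin \cite{Itkin} asked how
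many reliable ``oracles'' must be bought to make the amplified answer the true one. The high-probability form of
that question (his Stage~B) sets $k$ oracles against $f$ false seeds in a noisy majority cascade. On the complete
graph the larger side wins once its lead is large compared with $\sqrt N$. On Erd\H{o}s--R\'enyi graphs of mean degree
$d\ge C\log N$, the argument in \cite{Itkin} needs a lead of order $N\sqrt{\log N/d}$. For sparse random regular
graphs that paper states that the larger fraction wins, with a cavity recursion in place of a proof. This leaves
open the case in which each agent reads only a bounded number of others: \emph{does a count balance still decide
the outcome, and how large a safety margin must one pay for?}

At bounded degree a close contest lasts for order $\log N$ rounds. During that time neighbouring beliefs become
correlated, and chance fluctuations grow exponentially along with the oracles' lead. Knowing both growth rates
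up to a constant factor per round loses a power of $N$. To locate the threshold at scale $\sqrt N$ one has to
show that the two rates are \emph{equal}.

\noindent We make three contributions. All concern synchronous updates with reliability $p\in(0,1)$ on a random
regular graph of sufficiently large fixed degree, with a seed fraction below $1/2$ and uniformly placed pins.
\begin{itemize}
\item \textbf{Alignment of influences} (Theorem~\ref{thm:align}): while the swarm is undecided, the vector of
influences of all its random inputs, computed on the universal cover, grows exponentially but its direction
converges geometrically.
\item \textbf{A Gaussian frontier} (Theorem~\ref{thm:main}, Corollary~\ref{cor:price}): from a balanced start,
truth wins with probability $\Phi((k-f)/(\sigma\sqrt N))+o(1)$. This proves the sparse count balance stated in
\cite{Itkin} for large $d$, and identifies the width and shape of the transition.
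\item \textbf{Ordering without bias} (Corollary~\ref{cor:nopins}): with no pins, the swarm reaches a
near-consensus in logarithmic time from uniformly random beliefs. It agrees with the initial majority with a
probability that tends to $1$ as $d$ grows.
\end{itemize}

\section{Related work}\label{sec:related}
Two lines of work come close. One allows a vanishing lead but needs growing degree. The other allows bounded
degree but needs a lead linear in $N$.

\emph{Growing degree.} Benjamini, Chan, O'Donnell, Tamuz and Tan \cite{BCOTT} conjectured that noiseless
majority dynamics on a binomial random graph reaches near-consensus from a uniform start whenever the mean
degree diverges; see Goel and Sah \cite{GoelSah} for recent progress. Limit laws that govern the winner are known on dense
graphs \cite{BD,SahSawhney} and for sampling protocols on the complete graph \cite{BP}.
Corollary~\ref{cor:nopins} is a counterpart of the conjecture for the noisy rule, and it holds at fixed degree.

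\emph{Bounded degree.} Mossel, Neeman and Tamuz \cite{MNT} showed that a bias of order $d^{-1/2}$ wins on
expanders; our lock-in step is their argument. Kanoria and Montanari \cite{KM} lowered the sufficient bias on
regular trees below every fixed power of $1/d$, by following a bounded number of rounds with the dynamic cavity
method. They found the amplification by order $\sqrt d$ per round, and we use their device of a subtree driven
by an imposed input. They also showed that without noise the threshold bias is positive for small odd degrees.
Gheissari, Sly and Sohn \cite{GSS} proved rapid ordering on random regular graphs from a constant bias, for Ising and
Potts dynamics and, at small noise and large bias, for asynchronous noisy majority. Li and Sly \cite{LiSly} improved the bias
for Ising and Potts dynamics. Ding and Huang \cite{DingHuang} proved non-ergodicity of noisy majority on trees.
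We know of no earlier result that starts such a dynamics on a bounded-degree random graph inside the $\sqrt N$
window and determines the winner.

\emph{Tools.} Our renewal equation is in the spirit of the lace expansion \cite{Slade}. We combine it with the
converse mixing lemma of Bilu and Linial \cite{BL}, the Margulis--Russo formula, and the inequalities of
Efron--Stein and McDiarmid \cite{BLM}.

\section{Model}\label{sec:model}

\emph{The cascade.} Let $G=(V,E)$ be a $d$-regular graph on $N$ agents with adjacency matrix $A$. A set $R$ of
$k$ oracles is pinned to $+1$, and a disjoint set $F$ of $f$ seeds is pinned to $-1$. The pair $(R,F)$ is
uniformly random. The other agents are \emph{free}, and start from independent uniform signs. Write
$x_t\in\{\pm1\}^V$ for the beliefs, $h_t=Ax_t$ for the fields and $S_t=\sum_vx_t(v)$ for the total. A free agent
updates by
\[
 x_t(v)=\sign\big(h_{t-1}(v)+\xi_t(v)\big),\qquad t\ge1 .
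\]
The $\xi_t(v)$ are independent. They equal $\pm\frac12$ with probability $p/2$ each and $\pm\infty$ with
probability $(1-p)/2$ each. Thus the agent follows the majority with probability $p$, breaking ties fairly, and
otherwise guesses. The dynamics is monotone in all its inputs.

\emph{Conventions.} We fix $p\in(0,1)$ and $\rho\in[0,1/2)$, and assume $f/N\to\rho$. Positive constants $c,C$
depend only on $p$ and $\rho$. The degree $d$ is fixed and large compared with them, and $o(1)$ refers to
$N\to\infty$. The term $O_d(\cdot)$ may depend on $d$. An event holds \emph{w.o.p.}\ if it fails with probability
smaller than every power of $1/N$. Unmarked norms are Euclidean. Put
\begin{gather*}
 \zeta=10^{-7},\qquad \kappa=10^{-4},\qquad \alpha=\frac{1-2\rho}4,\qquad \delta=\sqrt{\frac8{\alpha d}},\\
 T=\lceil(1+2\zeta)\log_dN\rceil,\qquad \Lambda=N^{1/2+2\zeta},\qquad b=\frac{\log N}{\sqrt N}.
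\end{gather*}
For large $d$ we have $C^T\le N^{\zeta/10}$, and so $N^{o(1)}(C\sqrt d)^T\le\Lambda$. We call $G$ \emph{typical} if it
has the four properties in Lemma~\ref{lem:graph}. A uniformly random $d$-regular graph is typical with
probability $1-o(1)$.

\emph{The budgeting problem.} Guessing prevents unanimity, so we measure consensus by what agents see. We say
that \emph{truth wins} if, in every round $t$ with $T<t\le e^{cN}$, all but $CN/d$ agents have $h_t(v)>0$. Here
$c,C$ are the constants supplied by Lemma~\ref{lem:lock}. The falsehood wins if the same holds with $h_t(v)<0$.

\begin{problem}[high-probability frontier]
Find the least number $k^\star(\varepsilon)$ of oracles for which truth wins with probability at least
$1-\varepsilon$.
\end{problem}

\section{Influence structure}\label{sec:align}

It is convenient to make all inputs independent. In the \emph{product model} each agent has an independent
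status $\omega(v)$, equal to $+1$ (oracle) with probability $\rho_R$, to $-1$ (seed) with probability $\rho_F$,
and to $0$ (free) otherwise. We assume $\rho_R,\rho_F\to\rho$. A free agent starts from
$x_0(v)=\sign(\xi_0(v)+\theta)$, where $\xi_0(v)$ is uniform on $[-1,1]$ and $\theta\in[-b,b]$ is an auxiliary
tilt.

A \emph{source} $a$ at a vertex $v$ replaces one input at $v$ by the maximum of that input and a given value.
There are three families of sources, each indexed by $V$, for every \emph{start time} $s\in\{0,\dots,T\}$. For
$s\ge1$ they raise $\xi_s(v)$ to $-\frac12$, $\frac12$ or $\infty$. For $s=0$ they raise $\omega(v)$ to $0$ or to
$1$, or raise $\xi_0(v)$ to $1$. Sources in this last family are called \emph{initial}. For a function $Z$ of the
inputs, $\nabla_aZ$ is the change caused by $a$.

The \emph{influence} $I_a(t)=\frac12\nabla_aS_t$ counts the beliefs raised at time $t$. To remove the effect of
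cycles, lift all inputs to the universal covering tree $\tilde G$ and apply $a$ at a single lift of $v$. Let
$\tilde I_a(t)$ count the beliefs raised there. We regard $I(t)$ and $\tilde I(t)$ as vectors indexed by sources.

\begin{lemma}[unfolding]\label{lem:unfold}
On a typical graph, $\E I_a(T)^4\le\Lambda^4$ and $\E\tilde I_a(T)^4\le\Lambda^4$ for every $a$. Moreover
\[
 \E\|I(T)-\tilde I(T)\|_1\le\Lambda^2,\qquad \E\|I(T)-\tilde I(T)\|^2\le N^{1.7}.
\]
\end{lemma}
\begin{proof}
See \ref{app:unfold}.
\end{proof}

We normalize by the mean influence of an initial belief:
\[
 \lambda_t=\frac1N\sum_{a\text{ initial}}\tilde I_a(t),\qquad g_t=\frac{\tilde I(t)}{\lambda_t},\qquad
 \eta_t=d^{-\kappa(t+1)/3}.
\]

\begin{theorem}[alignment of influences]\label{thm:align}
Consider the product model on a typical graph with $d\ge d_0(p,\rho)$. For each $\theta\in[-b,b]$ there is an event
$\mathcal G$, of probability at least $1-2N^{-100\zeta}$, on which $|S_T|<\delta N$ implies
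\[
 \lambda_T\ge N^{1/2+\zeta/2},\qquad\text{and}\qquad \|g_t\|\le C\sqrt N,\quad\|g_T-g_t\|\le\eta_t\sqrt N
 \quad\text{for all }t\le T.
\]
\end{theorem}
\begin{proof}[Proof idea]
Noise keeps a fraction of order $d^{-1/2}$ of the agents at a tie, so each raised belief raises order $\sqrt d$
others. Influence is not additive, because an agent can be raised at several times. It becomes exactly linear on
a larger state space that records these times. We subtract from the linear evolution a mean-field term that
forgets where the perturbation is. What remains grows at a rate of at most $d^{1/2-\kappa/2}$. All sources then obey one
scalar renewal equation with a dominant first coefficient. The details are in \ref{app:align}.
\end{proof}

\section{The high-probability frontier}\label{sec:frontier}

Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Gaussian threshold at fixed degree]\label{thm:main}
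For $p\in(0,1)$ and $\rho\in[0,1/2)$ there is $d_0$ with the following property. For every $d\ge d_0$ there is
$\sigma=\sigma(d,p,\rho)>0$ such that, on typical $d$-regular graphs with $f/N\to\rho$ and uniformly in
$0\le k\le N-f$,
\[
 \PP(\text{truth wins})=\Phi\Big(\frac{k-f}{\sigma\sqrt N}\Big)+o(1),\qquad
 \PP(\text{the falsehood wins})=\Phi\Big(\frac{f-k}{\sigma\sqrt N}\Big)+o(1).
\]
Moreover $|\sigma-\sqrt{1-2\rho}|\le Cd^{-\kappa/3}$.
\end{theorem}
\begin{proof}[Proof idea]
Consider the tilt at which the outcome switches. Its response to a source is, to first order, the influence of
that source divided by the influence of the tilt. The unknown growth factor $\lambda_T$ cancels in this ratio. By
Theorem~\ref{thm:align}, the critical tilt then has almost the same gradient as a multiple of $S_t$ for a large
fixed $t$. The Efron--Stein inequality makes the two variables close, and $S_t$ obeys a central limit theorem. See
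\ref{app:main}.
\end{proof}

\begin{corollary}[the price of confidence]\label{cor:price}
Under the hypotheses of Theorem~\ref{thm:main}, for each fixed $\varepsilon\in(0,1/2)$,
\[
 k^\star(\varepsilon)=f+\big(\sigma\,\Phi^{-1}(1-\varepsilon)+o(1)\big)\sqrt N .
\]
\end{corollary}

\begin{corollary}[ordering from an unbiased start]\label{cor:nopins}
Let $k=f=0$ and $d\ge d_0(p,0)$. On a typical graph one of the two sides wins with probability $1-o(1)$. The winner
is $\sign S_0$ with probability at least $1-Cd^{-2\kappa/9}-o(1)$.
\end{corollary}

The first corollary is immediate. The second is proved at the end of \ref{app:main}.

\begin{remark}[what sparsity costs]
On the complete graph the winner is $\sign S_0$ with high probability, which gives the same law with
$\sigma=\sqrt{1-2\rho}$. A swarm with a bounded number of links per agent therefore needs only
$1+O(d^{-\kappa/3})$ times the safety margin of a fully connected one.
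\end{remark}

\begin{remark}[prevention and cure]
Suppose instead that all free agents start at $-1$. By Lemma~\ref{lem:lock} and monotonicity, the falsehood then
wins with probability $1-o(1)$ whenever $k\le f+p\alpha N/2$. Preventing a falsehood takes a surplus of order
$\sqrt N$, while dislodging one takes a surplus of order $N$. This establishes, for large $d$, the hysteresis gap
described in \cite{Itkin}.
\end{remark}

\section{Conclusion}
On a random regular graph of large fixed degree, the noisy cascade counts its pins almost as accurately as a
global vote. The threshold is $k=f$, the window has width of order $\sqrt N$, and its profile is Gaussian. The
reason is that the oracles' lead and the swarm's own noise are amplified by the same factor, so their ratio is
essentially settled in the first few rounds.

\section{Limitations}
The degree $d_0$ produced by the proof is enormous, and we have not optimized any exponent. The proof uses
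synchronous updates and $p<1$, and says nothing about the noiseless rule. Pins are placed at random, so we do not
quantify the gain from choosing them after seeing the graph. Irregular graphs are not covered. The constant
$\sigma$ is a limit of explicit quantities on the infinite tree, but we have no closed form for it.

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}

\section{Graph and noise estimates}\label{app:basic}

Put $\bar A=A-\frac dN\one\one^\top$. A \emph{walk with jumps} starts at a uniform vertex and has a prescribed set
of jump steps. A jump goes to a uniform vertex. Any other step goes to a uniform neighbour, without reversing the
edge used in the preceding step, if there is one. A \emph{repeat} is a step that ends at a vertex already visited.

\begin{lemma}[typical graphs]\label{lem:graph}
For large fixed $d$, a uniform $d$-regular graph has the following properties with probability $1-o(1)$.
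\begin{itemize}\itemsep1pt
\item[\textup{(G1)}] $\|\bar A\|\le2\sqrt d$.
\item[\textup{(G2)}] Two vertices have at most two common neighbours. Every set $W$ with $|W|\le\log^2N$ has at
least $(d-3)|W|$ neighbours outside $W$.
\item[\textup{(G3)}] If $|X|,|Y|\le Nd^{-0.49}$, then $|\one_X^\top\bar A\one_Y|\le d^{0.3}\max(|X|,|Y|)$.
\item[\textup{(G4)}] For every $L\ge1$, every walk with jumps of length $m\le2T+2$ has at least $L$ repeats with
probability at most $10^m(N^{-1}d^{-L}+N^{-2})\log^7N$.
\end{itemize}
\end{lemma}
\begin{proof}
(G1) is Friedman's theorem \cite{Friedman}. For first moments we may use the configuration model, which is simple
with probability bounded away from zero. The usual count shows that, with probability $1-o(1)$, every set of
$s\le\log^3N$ vertices spans at most $(1+\frac1{2d})s$ edges. This excludes $K_{2,3}$. Applied to $W$ and to $W$
together with its neighbours, it gives the rest of (G2).

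The expected number of sets of size $s\le2N/d^3$ that span at least $2s$ edges is at most $(Cd^2s/N)^s$. The sum
of these bounds is $o(1)$, which gives (G3) when $s=\max(|X|,|Y|)\le N/d^3$. For larger $s$ we use the Bernstein
bound for edge counts from \cite{CGJ}: with $\mu=d|X||Y|/N$,
\[
 \PP\big(|\one_X^\top A\one_Y-\mu|\ge y+O_d(1)\big)\le2\exp\big(-cy^2/(\mu+y)\big).
\]
Since $\mu\le d^{0.51}s$, a given pair violates (G3) with probability at most $2\exp(-cd^{0.09}s)$. There are at
most $\exp(Cs\log d)$ pairs for each $s$.

For (G4), reveal edges as the walk needs them. Call a step a coincidence if it is a jump or reveals a new edge,
and ends at a visited vertex. Each step is a coincidence with conditional probability $O(m/N)$, so two of them occur with
probability $O(m^4/N^2)$. A walk at a fresh vertex cannot repeat without a coincidence. Hence, if there is only one coincidence,
the repeats consist of that step and of steps along revealed edges that follow it immediately. Each of these has
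conditional probability at most $4/(d-1)$. The mean of the probability in (G4) is therefore
$O_d(m^2N^{-1}(4/(d-1))^{L-1}+m^4N^{-2})$. Apply Markov's inequality and sum over $m$, $L$ and the $2^m$ jump sets.
\end{proof}

From now on $G$ is a fixed typical graph. By (G4), it has at most $(Cd)^mN^{o(1)}$ non-backtracking walks of
length $m\le2T+2$ that contain a repeat. In particular, only $o(N)$ vertices lie within bounded distance of a cycle
of bounded length.

Let $\F_t$ be generated by $\omega,\xi_0,\dots,\xi_t$, and let $\F_t=\sigma(\omega)$ for $t<0$. Let $n(v)$ be one plus
the number of free neighbours of $v$. Call $v$ \emph{starved} if $n(v)\le\alpha d$. Call the statuses \emph{even} if at least
$3\alpha N$ agents are free and $|\sum_v\omega(v)|\le p\alpha N/2$. This holds w.o.p.\ in the product model. By (G1), even
statuses leave at most $CN/d$ vertices starved.

\begin{lemma}[anti-concentration]\label{lem:anti}
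\textup{(i)} For every fixed set $W$ with $|W|\le\log^2N$,
\[
 \PP(\text{all of $W$ is starved})\le e^{-cd|W|},\qquad \E\prod_{w\in W}n(w)^{-1/2}\le(C/\sqrt d)^{|W|}.
\]
\textup{(ii)} Let $w_1,\dots,w_j$ be distinct vertices, with $j\le10^6$. Let $h^i=\sum_{u\sim w_i}y^i(u)$, where
$y^i(u)$ is a function of $\F_{t-1}$ and $\xi_t(u)$. Suppose that, for all but at most one free neighbour $u$ of $w_i$, the
variable $y^i(u)$ is a sign that takes each value with conditional probability at least $c$. Then for
$\F_{t-1}$-measurable $k_i\ge1$,
\[
 \PP\big(|h^i|\le2k_i\text{ for all }i\mid\F_{t-1}\big)\le\prod_iCk_i\,n(w_i)^{-1/2}.
\]
\end{lemma}
\begin{proof}
(i) Assign each outside neighbour of $W$ to one adjacent vertex of $W$. If $w$ receives $d_w$ of them, then
$\sum_w(d-d_w)\le3|W|$ by (G2). The first bound is Chernoff's. For the second, independence gives
$\prod_wC(1+d_w)^{-1/2}$, and $(1+d)/(1+d_w)\le2^{d-d_w}$.

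(ii) Condition on the noise at the common and exceptional neighbours. By (G2) each $w_i$ has boundedly many of
them. The remaining sums are independent, and the Kolmogorov--Rogozin inequality \cite{Petrov} applies to each.
\end{proof}

Part (ii) applies to the time-$t$ fields of $x$ and of all the perturbed processes to which we apply it below. On
$\tilde G$, ``distinct'' means having distinct projections.

For $t\ge1$ define the \emph{pivotal} agents, and an $\F_{t-1}$-measurable superset of them, by
\[
 P_t=\{w\text{ free}:-2<h_{t-1}(w)+\xi_t(w)<0\},\qquad P_t^*=\{w:|h_{t-1}(w)|\le2\}.
\]
Set $P_0^*=\varnothing$. An agent lies in $P_t$ exactly when adding $2$ to its field raises its belief at time $t$.

\begin{lemma}[lock-in and pivotal density]\label{lem:lock}
Condition on even statuses.
\begin{itemize}\itemsep1pt
\item[\textup{(i)}] If $S_t\ge\delta N$, then with conditional probability at least $1-e^{-cN}$ we have $S_{t+1}\ge p\alpha N\ge\delta N$,
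and $h_{t+1}>0$ at all but $CN/d$ agents. The same holds with signs reversed.
\item[\textup{(ii)}] W.o.p., for all $1\le t\le T$, we have $|P_t|\le CN/\sqrt d$, and $|S_{t-1}|<\delta N$ implies
$|P_t|\ge cN/\sqrt d$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $h_t=\frac dNS_t\one+\bar Ax_t$ and $\|\bar Ax_t\|^2\le4dN$. So at most $4N/(d\delta^2)=\alpha N/2$ agents
have $h_t\le0$, and $\E[S_{t+1}\mid\F_t]\ge\frac32p\alpha N$. Apply Hoeffding's inequality, and then the same count at
time $t+1$.

(ii) By McDiarmid's inequality, w.o.p.\ $|P_t|$ and $S_{t-1}$ are within $o(N)$ of their means given $\F_{t-2}$.
Lemma~\ref{lem:anti}(ii) and the count of starved vertices give the upper bound. For the lower bound let
$\bar x=\E[x_{t-1}\mid\F_{t-2}]$; we may assume $|\sum_v\bar x(v)|\le2\delta N$. By (G1), at least $\alpha N$ free,
non-starved agents $w$ have $|A\bar x(w)|\le C\sqrt d$. For these, $h_{t-1}(w)$ is a sum of conditionally independent
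signs with variance between $cd$ and $d$. The local limit theorem \cite{Petrov} gives $h_{t-1}(w)\in\{-1,0\}$ with
probability at least $c/\sqrt d$. Then $w\in P_t$ if $\xi_t(w)=-\frac12$.
\end{proof}

\section{Proof of Lemma~\ref{lem:unfold} (unfolding)}\label{app:unfold}

Fix a source $a$ at $v$, and work on either $G$ or $\tilde G$.

\emph{Moments.} Let $D_t$ consist of the altered vertex and of all vertices whose time-$t$ beliefs in the original
and perturbed processes would differ for some value of their own noise $\xi_t$. This set is $\F_{t-1}$-measurable.
Put $W_t=\sum_{u\in D_t}n(u)^{1/2}$. An unaltered vertex $w\in D_{t+1}$ is free, has $k_w\ge1$ neighbours in $D_t$,
and satisfies $|h_t(w)|\le2k_w$. Summing over free $w$,
\[
 \sum_wk_w\le\sum_{u\in D_t}n(u)\le C\sqrt d\,W_t .
\]
Group the terms $n(w)^{1/2}\one[|h_t(w)|\le2k_w]$ by the projection of $w$. Each group totals at most
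$C\sqrt d\,W_t$, because a vertex of $D_t$ has at most one neighbour with a given projection. By
Lemma~\ref{lem:anti}(ii), a product of up to four distinct groups has conditional mean at most the product of the
corresponding sums $C\sum k_w$. Expanding the fourth power gives
$\E[W_{t+1}^4\mid\F_{t-1}]\le(C\sqrt d\,W_t)^4$. This proves both moment bounds.

\emph{A pruned process.} We compare both perturbed processes with a third one, which lives on a growing tree
$\mathcal T_t\subseteq G$. Start from $\mathcal T_{-1}=\{v\}$, and let $D'_t$ be defined like $D_t$ for the pruned process. To
obtain $\mathcal T_t$, attach every vertex outside $\mathcal T_{t-1}$ that is adjacent to $D'_t$, as a leaf, to one such
neighbour, using a fixed order. The pruned process uses the altered input. When computing time $t+1$, an agent
reads the pruned beliefs across edges of $\mathcal T_t$ and the original beliefs across all other edges. Call a directed
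edge out of $D'_t$ \emph{lost} if it is not in $\mathcal T_t$. The number $L_t$ of lost edges is $\F_{t-1}$-measurable.

The tree lifts to $\tilde G$ from the altered vertex. The pruned process lifts with it, and has the same number of
raised beliefs and of lost edges. On either graph the perturbed process dominates the pruned one. Let $X_t$ be the
set of vertices at which these two would differ for some value of their own noise, and let
$U_t=\sum_{u\in X_t}n(u)^{1/2}$. Then $U_0=0$. A vertex $w\in X_{t+1}$ is free or altered, and its perturbed field has
absolute value at most $2k_w$. Here $k_w\ge1$ counts its neighbours in $X_t$ and the lost edges into it. By
Lemma~\ref{lem:anti}(ii),
\begin{equation}\label{eq:excess}
 \E U_{t+1}\le C\sqrt d\,\E U_t+C\,\E L_t .
\end{equation}

\emph{Lost edges.} Let $(u,w)$ be lost at time $t$. This edge and the tree paths from $v$ to $u$ and to $w$ are traced
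by a non-backtracking walk from $v$ whose last step is a repeat. Its length is some $m\le2t+2$, and it has $m$ distinct
vertices. Each of them, except $v$ and possibly $w$, first enters $D'_s$ at some time $1\le s\le t$. It was then a leaf of
$\mathcal T_{s-1}$, so it lies in $P_s^*$. These times increase strictly along each of the two tree paths.

Given the walk, there are at most $m4^t$ choices for the position of $(u,w)$ and for the times. At most two vertices
share a time. Applying Lemma~\ref{lem:anti}(ii) time by time, and then part (i), bounds the probability of each choice by
$(C/\sqrt d)^{m-2}$. There are at most $(Cd)^mN^{o(1)}$ walks in the whole graph, and $O(T)$ sources at each vertex. Hence
$\sum_a\E L_t\le N^{o(1)}(C\sqrt d)^{2t}$.

The difference $|I_a(T)-\tilde I_a(T)|$ is at most the sum of the values of $U_T$ on $G$ and on $\tilde G$. So
\eqref{eq:excess} gives the $\ell^1$ bound. H\"older's inequality then bounds the expected squared norm by
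$(\Lambda^2)^{2/3}(N^{1+o(1)}\Lambda^4)^{1/3}\le N^{1.7}$. \qed

\section{Proof of Theorem~\ref{thm:align} (alignment)}\label{app:align}

All times lie in $\{0,\dots,T\}$.

\emph{An exact linear evolution.} Let $(w,w')$ be a directed edge and $Q$ a set of times. Consider the subtree of
$\tilde G$ that hangs from $w'$ away from $w$. Run the dynamics there, feeding $w'$ the input
$x_r(w)+2\cdot\one[r\in Q]$ in place of $x_r(w)$. Let $B_{ww'}(Q)$ be the set of times at which $w'$ is raised above its
original belief. Then $B_{ww'}(\varnothing)=\varnothing$, and $B_{ww'}(Q)\cap[0,r]$ is determined by $\F_r$ and
$Q\cap[0,r-1]$. Let $B_a$ be the set of times at which the source $a$ raises its own vertex on $\tilde G$. The vertex at the
end of a non-backtracking path $e_1,\dots,e_m$ from the source is raised exactly at the times
$B_{e_m}\circ\dots\circ B_{e_1}(B_a)$.

A \emph{state} is a triple $(u,w,Q)$, where $u$ is a neighbour of $w$ or the symbol $*$, and $Q\ne\varnothing$. Its
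\emph{time} is $\max Q$. Write $Q^-=Q\setminus\{\max Q\}$. On formal linear combinations of states, define
\begin{align*}
 \nu(u,w,B)&=\sum_{t\in B}\big(u,w,B\cap[0,t]\big),\\
 \mathcal L(u,w,Q)&=\sum_{w'\sim w,\ w'\ne u}\Big[\nu\big(w,w',B_{ww'}(Q)\big)-\nu\big(w,w',B_{ww'}(Q^-)\big)\Big].
\end{align*}
By telescoping, $\mathcal L\nu(u,w,B)=\sum_{w'\ne u}\nu(w,w',B_{ww'}(B))$. Hence $\tilde I_a(t)$ is the total coefficient of
the states of time $t$ in $\sum_{m\ge0}\mathcal L^m\nu(*,v,B_a)$.

Let $r=\max Q$. The subtree processes fed by $Q$ and by $Q^-$ agree up to time $r$. If they agree at $w'$ at time $r+1$, they
agree forever. Otherwise we say that $w'$ \emph{responds}. We record three consequences.
\begin{itemize}\itemsep1pt
\item[(L1)] Only responding neighbours contribute to $\mathcal L$. Each contributes, for every time after $r$, at most one state with
sign $+$ and one with sign $-$. If $w'$ responds, its time-$r$ field in the process fed by $Q^-$ lies in $[-2,2]$.
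\item[(L2)] Each successor $(w,w',Q')$ has $\min Q'>\min Q$ and $w'\in P_{\min Q'}$. Indeed, the subtree is unperturbed until
$w'$ is first raised.
\item[(L3)] If $Q=\{r\}$, the successors of time $r+1$ are the states $(w,w',\{r+1\})$ with $w'\in P_{r+1}$ and $w'\ne u$, with
sign $+$.
\end{itemize}

\emph{The renewal equation.} Let the \emph{jump} operator $\mathcal J$ send every state of time $r$ to
$\frac dN\sum_{w'\in P_{r+1}}(*,w',\{r+1\})$, and put $\mathcal R=\mathcal L-\mathcal J$. Let $H_t(\cdot)$ be the total coefficient of
the states of time $t$ in $\sum_m\mathcal R^m(\cdot)$. These operators increase time, so all series are finite. The identity
$(1-\mathcal L)^{-1}=(1-\mathcal R)^{-1}+(1-\mathcal R)^{-1}\mathcal J(1-\mathcal L)^{-1}$ gives
\begin{equation}\label{eq:renew}
 \tilde I(t)=\beta(t)+\sum_{s<t}K_{t,s}\,\tilde I(s),
\end{equation}
where
\[
 \beta_a(t)=H_t\big(\nu(*,v,B_a)\big),\qquad K_{t,s}=\frac dN\sum_{w\in P_{s+1}}H_t(*,w,\{s+1\}).
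\]
The scalars $K_{t,s}$ do not depend on the source, and $K_{t,t-1}=\frac dN|P_t|$.

\begin{lemma}[the remainder grows more slowly]\label{lem:rem}
With probability at least $1-N^{-100\zeta}$, the following hold for all $s<t\le T$, with $\ell=t-s$.
\begin{itemize}\itemsep1pt
\item[\textup{(a)}] If $s\ge1$, then $\sum_{w\in P_s}H_t(*,w,\{s\})^2\le Nd^{-1/2}d^{(1-\kappa)\ell}$.
\item[\textup{(b)}] Each family of sources with start time $s$ satisfies $\sum_a\beta_a(t)^2\le Nd^{(1-\kappa)\ell}$.
\end{itemize}
\end{lemma}
\begin{proof}
We work on the event that all $|P_r|\le CN/\sqrt d$. We expand $H_t$ into chains of states. Chains that mostly avoid
exceptional places are bounded by operator norms, and the others by counting.

\emph{Patterns.} A chain has layers $j=0,\dots,m$, with vertices $v_j$ and time sets $Q_j$. Put $q_j=\min Q_j$ and
$r_j=\max Q_j$. Both sequences increase strictly within $[s,t]$, and $r_m=t$. Step $j$ leads from layer $j-1$ to layer $j$.
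It is \emph{plain} if $Q_{j-1}$ and $Q_j$ are singletons and $r_j=r_{j-1}+1$. A \emph{pattern} fixes $m$ and the two
sequences. For each non-plain step it also selects the $+$ part of $\mathcal L$, the $-$ part, or the jump. At a plain step
we keep $\mathcal L-\mathcal J$ together. There are at most $C^\ell$ patterns. The case $m=0$ arises only in (b), where it
contributes a vector of norm at most $\sqrt N$. So assume $m\ge1$.

The vertex $v_j$ lies in $X_j=P_{q_j}$, except that $X_0=V$ in case (b). Put $\Delta=d^{0.51}$. A state $(u,w,Q)$ in layer $j$
is \emph{bad} if one of the following holds, conditions that refer to a missing layer being void.
\begin{itemize}\itemsep1pt
\item[0.] The vertex $w$ has at least four starved neighbours.
\item[1.] More than $\Delta$ non-starved neighbours of $w$ lie in $P^*_{q_{j-1}}$.
\item[2.] More than $\Delta$ non-starved neighbours of $w$ lie in $P^*_{q_{j+1}}$.
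\item[3.] We have $q_{j+1}\le r_j$, condition 2 fails, and more than $d^{0.1}$ non-starved neighbours $w'\in P^*_{q_{j+1}}$ have
a time-$r_j$ field in $[-2,2]$ in their subtree process fed by $Q^-$.
\end{itemize}
Badness does not depend on $u$. We split the contribution of a pattern according to the set of its bad layers.

\emph{At most $\ell/200$ bad layers.} Fix the set of bad layers. Let $\psi_j(u,w,Q)$ be the signed weight of all
continuations from a state in layer $j$, including the indicator that this state is good or bad as prescribed. For
$w\in X_j$ and $u\sim w$ put
\[
 y_j(w)=\max_Q|\psi_j(*,w,Q)|,\qquad z_j(u,w)=\max_Q|\psi_j(*,w,Q)-\psi_j(u,w,Q)|,
\]
with maxima over the sets allowed by the pattern. Let $n_j=\|y_j\|+\|z_j\|$. Then $n_m\le C\sqrt N\,d^{-1/4}$, and the
norm we must bound is at most $n_0$.

Let $Y'\subseteq X_{j-1}$ and $Y\subseteq X_j$ be the supports in layers $j-1$ and $j$. Suppose each vertex of $Y$ has at most
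$\Delta_1\ge1$ neighbours in $Y'$. Suppose also that each contributing state in layer $j-1$ has at most $\Delta_2\ge1$
$\mathcal L$-successors in layer $j$ of the selected sign. Replacing $*$ by $u$ removes only the term $w'=u$, so
\[
 z_{j-1}(u,w)\le\one_Y(u)\one_{Y'}(w)\big(y_j(u)+z_j(w,u)\big),\qquad \|z_{j-1}\|\le\sqrt{\Delta_1}\,n_j .
\]
For a signed part of $\mathcal L$, Cauchy--Schwarz gives $\|y_{j-1}\|\le\sqrt{\Delta_1\Delta_2}\,n_j$. For a jump,
$\|y_{j-1}\|\le\frac dN\sqrt{|X_{j-1}||X_j|}\,n_j$ and $z_{j-1}=0$. For a plain step, (L3) gives, for $w\in Y'$ and with the
singleton sets suppressed,
\[
 \psi_{j-1}(*,w)=\sum_{w'\in Y}\bar A_{ww'}\psi_j(*,w')-\sum_{w'\in Y,\ w'\sim w}\big(\psi_j(*,w')-\psi_j(w,w')\big).
\]
Hence $\|y_{j-1}\|\le(\|\bar A_{Y'Y}\|+\sqrt{\Delta_2})\,n_j$. In every case $n_{j-1}\le Cd\,n_j$.

Now let both layers be good, and leave aside the first step of case (b). We may take $\Delta_1=\Delta_2=\Delta+3$. The rows and
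columns of $\bar A_{Y'Y}$ have $\ell^1$ norm at most $2\Delta$. Together with (G3), this gives for $W'\subseteq Y'$ and
$W\subseteq Y$
\[
 |\one_{W'}^\top\bar A\one_W|\le\min\big\{2\Delta\min(|W'|,|W|),\ d^{0.3}\max(|W'|,|W|)\big\}\le2d^{0.405}\sqrt{|W'||W|}.
\]
We use \cite[Lemma 3.3]{BL}: a symmetric matrix $M$ with zero diagonal, row $\ell^1$ norms at most $D$, and
$|\one_{W'}^\top M\one_W|\le\mu\sqrt{|W'||W|}$ for all disjoint $W,W'$, where $\mu\le D$, has norm $O(\mu(1+\log(D/\mu)))$. Applied to the
symmetric dilation of $\bar A_{Y'Y}$, it gives $\|\bar A_{Y'Y}\|\le d^{0.41}$. So $n_{j-1}/n_j$ is at most
\begin{itemize}\itemsep1pt
\item[(A)] $Cd^{0.41}$ for a plain step;
\item[(B)] $Cd^{0.41}$ if $r_j=r_{j-1}+1>q_j$, since (L1), (L2) and the failure of conditions 0, 2 and 3 allow $\Delta_2=d^{0.1}+3$;
\item[(C)] $Cd^{0.51}$ for every other step.
\end{itemize}
At the first step of case (b) we take $\Delta_1=d$ and use (G1) for a plain step. This costs an extra factor of at most
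$Cd^{1/4}$.

Let $m_0$ count the steps of kinds (A) and (B). Call step $j$ delayed if $r_j>r_{j-1}+1$, and call layer $0$ delayed if
$r_0>s$. There are at most $\ell-m$ delays. An undelayed step of kind (C) starts from a non-singleton. It therefore
directly follows a step of kind (B) or a delay. Hence $m\le2m_0+2(\ell-m)$, that is, $\ell\le2m_0+3(\ell-m)$. The product of
the bounds (A)--(C) is thus at most
\[
 C^\ell d^{0.51m-0.1m_0}\le C^\ell d^{0.46\ell}.
\]
At most $\ell/100$ steps touch a bad layer, and each costs a further factor of at most $Cd^{0.59}$. So
$n_0\le C^\ell d^{0.47\ell}\sqrt N\,d^{-1/4}$ in case (a), and $n_0\le C^\ell d^{0.47\ell}\sqrt N$ in case (b).

\emph{More than $\ell/200$ bad layers.} Split the plain steps into their two parts as well, and take absolute values. The
pattern and the walk $v_0,\dots,v_m$ now determine the chain. After a jump, $Q_j^-=\varnothing$. Otherwise $Q_j^-$ is the part
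before time $r_j$ of $B_{v_{j-1}v_j}(Q_{j-1})$ or of $B_{v_{j-1}v_j}(Q_{j-1}^-)$, according to the sign. In layer $0$ it is empty in case
(a), and equals $B_a\cap[0,r_0-1]$ in case (b). These rules define $Q_j=Q_j^-\cup\{r_j\}$ for every walk, whether or not its
chain has nonzero weight. The set $Q_j$ is $\F_{r_j-1}$-measurable.

Let $\pi$ be the probability, for fixed inputs, that the corresponding walk with jumps has more than $\ell/200$ bad
layers. Each step has total absolute weight at most $d$. So the squared norm of this contribution is at most
$d^{2\ell}N\pi$. We show that for all patterns
\begin{equation}\label{eq:pi}
 \pi\le d^{-1/2-(1+2\kappa)\ell}.
\end{equation}
Summing the $C^\ell$ contributions of both kinds then proves (a) and (b).

We have $\pi\le\pi_0+\dots+\pi_3$, where $\pi_i$ is the probability that more than $\ell/800$ layers satisfy condition $i$. Fix a
walk. Apply Lemma~\ref{lem:anti}(ii) to the $M$th factorial moment of the relevant number of neighbours, with $M=10^6$.
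Condition 1 at layer $j$ has probability at most $(C\sqrt d/\Delta)^M\le d^{-5000}$ given $\F_{q_{j-1}-2}$, and it is
$\F_{q_{j-1}-1}$-measurable. The same holds for condition 2 with $q_{j+1}$. For condition 3, the set of at most $\Delta$
candidate neighbours is $\F_{r_j-1}$-measurable. That condition has probability at most $(C\Delta d^{-0.6})^M\le d^{-5000}$ given
$\F_{r_j-1}$, and it is $\F_{r_j}$-measurable. The times increase strictly with $j$, so for each condition these bounds
multiply:
\[
 \E[\pi_i\mid\F_{s-2}]\le C^\ell d^{-6\ell},\qquad i=1,2,3 .
\]
A walk counted by $\pi_0$ has more than $\ell/1600$ repeats, or visits $z>\ell/1600$ distinct vertices that satisfy
condition 0. Choose four starved neighbours of each of these vertices. By (G2) at least $z$ of the chosen vertices are distinct.
By Lemma~\ref{lem:anti}(i), a given set of $z$ vertices therefore satisfies condition 0 with probability at most
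$(d^4e^{-cd})^z$. With (G4) this gives
\[
 \E\pi_0\le C^\ell\big(d^{-6\ell}+N^{-1+o(1)}d^{-\ell/1600}\big).
\]

Suppose $d^\ell\le N^{1/20}$. Changing one status, for $\pi_0$, or one noise variable of time at least $s-1$, for the other
$\pi_i$, affects only walks that pass within distance $\ell+4$ of it. Each position of the walk is uniform, so $\pi_i$ changes
by at most $N^{-0.94}$. By McDiarmid's inequality, w.o.p.\ $\pi\le C^\ell d^{-6\ell}+4N^{-0.4}\le d^{-2\ell}$. This implies
\eqref{eq:pi}.

Suppose $d^\ell>N^{1/20}$. Since $d^\ell\le dN^{1+2\zeta}$, we have $N^{-1+o(1)}\le d^{-(1-41\zeta)\ell}$, and so
$\E\pi\le d^{-(1+6\kappa)\ell}$. By Markov's inequality, \eqref{eq:pi} fails with probability at most $d^{1/2-4\kappa\ell}$. The sum of these bounds
over $s$, $t$ and all patterns is $o(N^{-100\zeta})$.
\end{proof}

\emph{Solving the renewal equation.} Let $\mathcal G$ be the event that the statuses are even, that $\lambda_0\ge c$, and that the
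conclusions of Lemmas~\ref{lem:lock} and~\ref{lem:rem} hold up to time $T$. Suppose also that $|S_T|<\delta N$. By lock-in,
$|S_t|<\delta N$ for all $t\le T$, so $K_{t,t-1}\ge c\sqrt d$. Put $\eta=d^{-\kappa/2}$. Cauchy--Schwarz and
Lemma~\ref{lem:rem} give
\[
 |K_{t,s}|\le C\sqrt d\,(\eta\sqrt d)^{t-s-1},\qquad\|\beta(t)\|\le C\sqrt N(\eta\sqrt d)^t .
\]
Averaging \eqref{eq:renew} over the initial sources gives $\lambda_t=\bar\beta_t+\sum_{s<t}K_{t,s}\lambda_s$, with
$|\bar\beta_t|\le C(\eta\sqrt d)^t$. If $\lambda_r\ge\frac12K_{r,r-1}\lambda_{r-1}$ for all $1\le r<t$, then the terms other than
$K_{t,t-1}\lambda_{t-1}$ total at most $C\eta\sqrt d\,\lambda_{t-1}$. So this inequality holds for all $r\le T$. In particular
$\lambda_t\ge c(c\sqrt d)^t$, which gives the bound on $\lambda_T$.

Subtracting $g_{t-1}$ times the averaged equation from \eqref{eq:renew} yields
\[
 \lambda_t(g_t-g_{t-1})=\beta(t)-\bar\beta_t\,g_{t-1}+\sum_{s\le t-2}K_{t,s}\lambda_s\,(g_s-g_{t-1}).
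\]
Let $e_t=\|g_t-g_{t-1}\|/\sqrt N$ and $e_0=\|g_0\|/\sqrt N\le C$. For a suitable $\eta'=C\eta$ we have
$|K_{t,s}|\lambda_s/\lambda_t\le\eta'^{\,t-s-1}$ when $s\le t-2$. It follows that
\[
 e_t\le\eta'^{\,t}+3\sum_{r<t}\eta'^{\,t-r}e_r .
\]
By induction $e_t\le C(5\eta')^t$. Summing these increments proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:main} (Gaussian threshold)}\label{app:main}

We first use the product model, with $\sqrt N|\rho_R-\rho_F|\le x$ for a fixed $x$. The estimates hold along every such
sequence of parameters with $\rho_R,\rho_F\to\rho$, and hence uniformly. We write $S_t^\theta$ for the total at tilt $\theta$, and
$S_t=S_t^0$. Choose a smooth, odd, nondecreasing function $\phi$ that equals $1$ exactly on $[\delta,\infty)$. Define
\[
 Y(\theta)=\phi(S_T^\theta/N),\qquad \Theta=\frac N2\int_{-b}^bY(\theta)\,d\theta,\qquad
 J=\{\theta\in[-b,b]:|Y(\theta)|<1\}.
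\]
The function $Y$ is nondecreasing. If it jumped from $-1$ to $1$ at a tilt $\theta^*\in[-b,b]$, we would have $\Theta=-N\theta^*$.

\emph{The gradient of $\Theta$.} Fix $t$. Let $\chi_t>0$ be the mean influence at time $t$ of an initial source on the infinite
$d$-regular tree, with independent inputs, $\rho_R=\rho_F=\rho$ and $\theta=0$. Put $\Gamma=\nabla S_t/(2\chi_t)$. Then
$\|\Gamma\|=O_{d,t}(\sqrt N)$ always. The value of $\tilde I_a(t)$ at tilt $\theta$ equals $\frac12\nabla_aS_t$, unless the source is within
bounded distance of a short cycle or of a vertex with $|\xi_0|\le b$. W.o.p.\ this excludes $o(N)$ vertices. McDiarmid's
inequality gives $\lambda_t=\chi_t+o(1)$. So $\|g_t-\Gamma\|=o(\sqrt N)$ w.o.p., and we add this requirement to $\mathcal G$.

Fix $\theta$, and let $\mathcal U=\mathcal G\cap\{\theta\in J\}$. Taylor's formula gives
$\nabla_aY=\frac2N\phi'I_a(T)+O_d(I_a(T)^2/N^2)$. Here $\phi'$ is evaluated at $S_T^\theta/N$, and it vanishes when $\theta\notin J$.
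Hence
\[
 \nabla Y=\one_{\mathcal U}\,\frac2N\phi'\lambda_T\,g_T+\mathbf r .
\]
By Lemma~\ref{lem:unfold} and Cauchy--Schwarz, the remainder satisfies
\[
 \E\|\mathbf r\|^2\le N^{o(1)}\big(N^{-0.3}+N^{-3}\Lambda^4+N^{-1}\Lambda^2\,\PP(\mathcal G^c)^{1/2}\big)\le N^{-40\zeta}.
\]
Let $y(\theta)=\sum_{a\text{ initial}}\nabla_aY\ge0$. The initial entries of $g_T$ sum to $N$, so
$y=2\cdot\one_{\mathcal U}\phi'\lambda_T+O(\sqrt N\|\mathbf r\|)$. We can therefore eliminate $\lambda_T$. Theorem~\ref{thm:align} gives
\begin{equation}\label{eq:gradY}
 \Big\|\nabla Y-\frac yN\Gamma\Big\|\le\frac yN\big(\eta_t+o(1)\big)\sqrt N+O_{d,t}(\|\mathbf r\|).
\end{equation}

Now reveal the initial beliefs as $\theta$ increases, with all other inputs known. Each free agent at $-1$ flips at rate
$1/(1-\theta)$, and $Y$ then jumps by the corresponding $\nabla_aY$. Thus
\[
 Y(b)-Y(-b)-\int_{-b}^b\frac{y(\theta)}{1-\theta}\,d\theta
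\]
is a martingale increment. Its variance is $O_d(b\Lambda^2/N)=o(1)$. So $\int_{-b}^by\,d\theta$ differs from $Y(b)-Y(-b)\in[0,2]$ by
$o(1)$ in $L^2$. Integrating \eqref{eq:gradY}, and using $bN^{1-20\zeta}=o(\sqrt N)$, we obtain
\begin{equation}\label{eq:gradT}
 \E\Big\|\nabla\Theta-\frac{Y(b)-Y(-b)}2\,\Gamma\Big\|^2\le\big(\eta_t^2+o(1)\big)N .
\end{equation}
In particular $\E\|\nabla\Theta\|^2=O_d(N)$.

\emph{From gradients to fluctuations.} Let $Z=\Theta-\mu S_t$ for a fixed $\mu\ge0$. We claim that
\begin{equation}\label{eq:poinc}
 \E Z^2\le C(1+x^2)\sup\E\|\nabla Z\|^2+o(N),
\end{equation}
where the supremum is over oracle probabilities between $\rho_F$ and $\rho_R$.

By the Efron--Stein inequality and exchangeability, $\operatorname{Var}Z$ is at most the sum over inputs of the expected
squared change, restricted to resamplings that increase the input. For a discrete input such a resampling is a source.
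For $\xi_0(v)$, a new value above $b$ acts as the initial source, and a new value below $-b$ has no effect. A new value in
$[-b,b]$ has probability $b$. By monotonicity it changes $\Theta$ and $S_t$ by no more than the initial source does. This last
case contributes $O_{d,t}(bN)=o(N)$. Hence $\operatorname{Var}Z\le\E\|\nabla Z\|^2+o(N)$.

When $\rho_R=\rho_F$, reversing all signs shows that $\E Z=0$. At least a constant fraction of the status probability is on
$0$, so the Margulis--Russo formula gives $|\partial\E Z/\partial\rho_R|\le C\sqrt N\,\E\|\nabla Z\|$. Integrating over an interval of
length at most $x/\sqrt N$ proves \eqref{eq:poinc}. Taking $\mu=0$ shows that $\E\Theta^2=O_{d,x}(N)$.

\emph{The sign of $\Theta$ is the outcome.} The Margulis--Russo formula in $\theta$ gives
\[
 2N\ge\E\big[S_T^b-S_T^{-b}\big]=\int_{-b}^b\frac2{1-\theta}\sum_{a\text{ initial}}\E I_a(T)\,d\theta .
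\]
Fix $\theta$. By Lemma~\ref{lem:unfold} and Theorem~\ref{thm:align}, outside an event of probability $O(N^{-100\zeta})$, the
condition $\theta\in J$ implies
\[
 \sum_{a\text{ initial}}I_a(T)\ge N\lambda_T-N^{1.1}\ge\tfrac12N^{3/2+\zeta/2}.
\]
So the length of $J$ satisfies $\E|J|\le CN^{-1/2-\zeta/2}+O(bN^{-100\zeta})=o(N^{-1/2})$.

If $Y(b)<1$, then $Y=-1$ off $J$, and $\Theta\le-Nb+N|J|$. This has probability $o(1)$, because $Nb=\sqrt N\log N$. The same argument
applies at $-b$. Thus $Y(b)-Y(-b)=2$ with probability $1-o(1)$. Now \eqref{eq:gradT} and \eqref{eq:poinc} give the main
estimate:
\begin{equation}\label{eq:close}
 \E\Big(\Theta-\frac{S_t}{2\chi_t}\Big)^2\le\big(C(1+x^2)\eta_t^2+o(1)\big)N .
\end{equation}
Similarly, $Y(0)<1$ implies $\Theta\le N|J|$, and $Y(0)>-1$ implies $\Theta\ge-N|J|$. We conclude from Lemma~\ref{lem:lock}(i) that, for each fixed $\iota>0$ and up
to probability $o(1)$, truth wins when $\Theta>\iota\sqrt N$ and the falsehood wins when $\Theta<-\iota\sqrt N$.

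\emph{The limit law.} On the infinite tree, the mean belief at time $t$ is a polynomial in $(\rho_R,\rho_F)$ that changes sign
when its arguments are exchanged. Let $\mu_t$ be its derivative in $\rho_R$ at $(\rho,\rho)$. Put
\[
 D=|R|-|F|,\qquad W_t=S_t-\mu_tD .
\]
The mean belief at every vertex of $G$ is one of finitely many such polynomials, and it is the tree polynomial at all but
$o(N)$ vertices. So $\E W_t=o(\sqrt N)$. By the Margulis--Russo formula on the tree,
$\E[S_t\mid\omega(v)]$ equals a constant plus $\mu_t\omega(v)+o(1)$ for all but $o(N)$ vertices $v$. Hence the covariances of $W_t$ with
$|R|$ and $|F|$ are $o(N)$. Also $\operatorname{Var}W_t=(\tau_t^2+o(1))N$, with $\tau_t\ge0$ determined by the tree.

The variables $W_t$, $|R|$ and $|F|$ are sums of bounded terms with a dependency graph of bounded degree. They therefore obey a
joint central limit theorem \cite{Janson}, possibly degenerate. Thus $W_t/\sqrt N$ converges to $\mathcal N(0,\tau_t^2)$,
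independently of the limit of the centred and scaled counts.

Set $a_t=\mu_t/(2\chi_t)$ and $s_t=\tau_t/(2\chi_t)$. Apply \eqref{eq:close} at two times $t,t'$, with $\rho_F=\rho$ and
$\rho_R=\rho+N^{-1/2}$. Comparing means gives $|a_t-a_{t'}|\le C(\eta_t+\eta_{t'})$. Since $\E D^2\le CN$, comparing $L^2$ norms gives
the same bound for $|s_t-s_{t'}|$. So $a_t$ and $s_t$ converge, to limits $a_\infty$ and $s_\infty$ that depend only on $d,p,\rho$. At
time $0$ we have $\mu_0=1$ and $\tau_0^2=2\chi_0=1-2\rho$. Therefore
\[
 a_\infty=\frac1{1-2\rho}+O(\eta_0),\qquad s_\infty=\frac1{\sqrt{1-2\rho}}+O(\eta_0).
\]
Both are positive, and $\sigma:=s_\infty/a_\infty=\sqrt{1-2\rho}+O(\eta_0)$. Letting first $N$ and then $t$ tend to infinity in
\eqref{eq:close} shows that
\begin{equation}\label{eq:limit}
 \frac{\Theta-a_\infty D}{\sqrt N}\ \Longrightarrow\ \mathcal N(0,s_\infty^2),
\end{equation}
independently of the limit of the centred and scaled counts.

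\emph{Fixed counts.} Suppose that $(k-f)/\sqrt N\to x_0\in\mathbb R$, and fix $\iota>0$. Choose
$N\rho_R=\max(k-\iota\sqrt N,0)$ and $N\rho_F=f+\iota\sqrt N$. Condition on both counts lying within $\iota\sqrt N$ of their means. This event has
probability bounded away from zero, and \eqref{eq:limit} persists under the conditioning. On it, $|R|\le k$, $|F|\ge f$ and
$D\ge k-f-4\iota\sqrt N$. Given the counts, the placement is uniform. By monotonicity, with exactly $k$ oracles and $f$ seeds,
\[
 \liminf\PP(\text{truth wins})\ge\Phi\big((x_0-4\iota)/\sigma\big).
\]
Let $\iota\to0$. By symmetry, $\liminf\PP(\text{the falsehood wins})\ge\Phi(-x_0/\sigma)$. The two events are disjoint, so both probabilities
converge to these bounds. The cases $x_0=\pm\infty$ follow by monotonicity in $k$. Every sequence has a subsequence of one of
these kinds, which gives uniformity in $k$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:nopins}]
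Theorem~\ref{thm:main} gives each side probability $\frac12+o(1)$. With no pins, the cascade is the product model with
$\rho_R=\rho_F=0$, and $2\chi_0=1$. So \eqref{eq:close} gives $\E(\Theta-S_0)^2\le(C\eta_0^2+o(1))N$. If $\Theta$ and $S_0$ have different signs,
then either $|S_0|\le\eta_0^{2/3}\sqrt N$ or $|\Theta-S_0|\ge\eta_0^{2/3}\sqrt N$. Each event has probability at most
$C\eta_0^{2/3}+o(1)$. By \eqref{eq:limit}, the winner is $\sign\Theta$ with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}\itemsep1pt
\bibitem{BP} J.~Becker and K.~Panagiotou. Limit laws for consensus protocols on the complete graph. arXiv:2605.19131, 2026.
\bibitem{BCOTT} I.~Benjamini, S.-O.~Chan, R.~O'Donnell, O.~Tamuz and L.-Y.~Tan. Convergence, unanimity and disagreement in
majority dynamics on unimodular graphs and random graphs. \emph{Stochastic Process.\ Appl.}, 126, 2016.
\bibitem{BD} R.~Berkowitz and P.~Devlin. Central limit theorem for majority dynamics: bribing three voters suffices.
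\emph{Stochastic Process.\ Appl.}, 146, 2022.
\bibitem{BL} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26, 2006.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CGJ} N.~Cook, L.~Goldstein and T.~Johnson. Size biased couplings and the spectral gap for random regular graphs.
\emph{Ann.\ Probab.}, 46, 2018.
\bibitem{DingHuang} J.~Ding and F.~Huang. Non-ergodicity for the noisy majority vote process on trees. arXiv:2501.16202, 2025.
\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Mem.\ Amer.\ Math.\ Soc.}, 195, 2008.
\bibitem{GSS} R.~Gheissari, A.~Sly and Y.~Sohn. Rapid phase ordering for Ising and Potts dynamics on random regular graphs.
arXiv:2505.15783, 2025.
\bibitem{GoelSah} G.~Goel and A.~Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.
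\bibitem{Itkin} I.~Itkin. How much does correctness cost? Budgeted placement of strong correctors in a weak multi-agent
swarm. arXiv:2607.09765, 2026.
\bibitem{Janson} S.~Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random
variables and random graphs. \emph{Ann.\ Probab.}, 16, 1988.
\bibitem{KM} Y.~Kanoria and A.~Montanari. Majority dynamics on trees and the dynamic cavity method.
\emph{Ann.\ Appl.\ Probab.}, 21:1694--1748, 2011.
\bibitem{LiSly} Z.~Li and A.~Sly. Improved rapid phase ordering for Ising and Potts dynamics on random regular graphs.
arXiv:2610.27673, 2026.
\bibitem{MNT} E.~Mossel, J.~Neeman and O.~Tamuz. Majority dynamics and aggregation of information in social networks.
\emph{Auton.\ Agents Multi-Agent Syst.}, 28, 2014.
\bibitem{Petrov} V.~V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{SahSawhney} A.~Sah and M.~Sawhney. Majority dynamics: the power of one. arXiv:2105.13301, 2021.
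\bibitem{Slade} G.~Slade. \emph{The Lace Expansion and its Applications}. Lecture Notes in Mathematics 1879, Springer, 2006.
\end{thebibliography}

\end{document}
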